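# The worst-case generalization error of the nonlinear perceptron with independent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find, up to constant factors, the minimax generalization error of a sigmoid perceptron with $n\ge3$ independent standardized inputs, for the worst input distribution and teachers of norm at most $M^8$. With $M\ge\mathrm{const}\cdot n$ examples and Gaussian output noise of fixed variance, it is $\frac nM\left(\ln\ln\frac Mn+\ln_+\frac M{n^2}\right)$. The lower bound comes from two examples, and the upper bound from an estimate of the local entropy of the perceptron under product measures.

## 1 Introduction

A perceptron with weights $w\in\mathbf R^n$ turns an input $x$ into the output $f_w(x)=\sigma((w,x))$, where $\sigma$ is a sigmoid. In the teacher–student problem one observes $M$ noisy outputs of a teacher $w^0$ and must predict the next one. Since there are $n$ unknown parameters, the natural guess for the generalization error is $n/M$.

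Laws of the form $1/M$ go back to Amari [2] and, for linear $\sigma$, to Solla and Levin [3]. Shcherbina and Tirozzi [1] treated the nonlinear perceptron with independent input components. At inverse temperature $\beta$ and noise level $t$, they found the generalization error of the Gibbs student to be $\beta t^2/2+O(M^{-1})$. There the dimension, the input law and the teacher stay fixed as $M\to\infty$. We ask how far such a bound can be made uniform.

For arbitrary inputs, Haussler's packing theorem [4] gives the uniform bound $\frac nM\ln\frac Mn$. In classification with bounded noise this logarithm cannot be removed in general; see Massart and Nédélec [5] and Zhivotovskiy and Hanneke [6]. Their lower bounds do not require the input components to be independent.

For regular inputs the logarithm disappears. This is known for homogeneous halfspaces under spherical and isotropic log-concave laws [7, 8, 9]. For logistic regression, Chardon, Lerasle and Mourtada [10] obtain the rate $n/M$ with Gaussian inputs when $M$ is large compared with $n\max(1,|w^0|)$. They also show that with $\pm1$ inputs the behaviour of maximum likelihood depends strongly on the direction of the teacher. These results do not determine what independence alone implies.

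Here we determine it, for a fixed noise level and teachers of polynomially bounded norm. The worst-case rate is

$$\mathcal E(n,M)=\frac nM\Big(\ln\ln\frac Mn+\ln_+\frac M{n^2}\Big),\qquad \ln_+s=\max(\ln s,0).\tag{1.1}$$

Thus no learning rule attains $n/M$ uniformly. Independence reduces the general logarithm to an iterated logarithm for $M\le n^2$. For $M\ge n^{2+\delta}$, with $\delta>0$ fixed, it gains only a constant factor.

Several ingredients are borrowed. Separating single points of a convex configuration is a classical device for lower bounds (see [5]); our task is to create such configurations inside a product measure. The passage from local entropy to risk is due to Le Cam [11], and bounding local entropy through an envelope is in the spirit of [15]. Proposition 2 develops the idea that a little conditioning removes correlations [12, 13, 14].

Section 2 states the results. Section 3 proves them using four propositions, which are established in Section 4.

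## 2 Model and results

Let $\sigma:\mathbf R\to[-1,1]$ be nondecreasing and Lipschitz, with

$$|\sigma(s)-\operatorname{sign}s|\le\mathrm{const}/|s|.\tag{2.1}$$

This covers all the sigmoids of [1]. The data are

$$y^{(\mu)}=f_{w^0}(x^{(\mu)})+t\eta^{(\mu)},\qquad\mu=1,\dots,M,$$

where $t>0$, the $x^{(\mu)}$ have law $P$, the $\eta^{(\mu)}$ are standard Gaussian, and all are independent. Let $\mathcal P_n$ be the class of laws whose components are independent, have continuous distributions, and satisfy

$$Ex_i=0,\qquad Ex_i^2=1,\qquad E|x|^4\le5n^2.\tag{2.2}$$

Write $\|\cdot\|$ for the norm of $L^2(P)$. The minimax generalization error is

$$\mathcal R(P,M,R)=\inf_{\hat f}\sup_{|w^0|\le R}E\|\hat f-f_{w^0}\|^2.$$

The learning rule $\hat f$ may depend on $P$ and need not output a perceptron. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\sigma$ and $t$.

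**Theorem 1** *There is $\alpha_0=\alpha_0(\sigma,t)$ such that for all $n\ge3$ and $M\ge\alpha_0n$ some $P\in\mathcal P_n$ satisfies*

$$\mathcal R(P,M,M^8)\ge c\,\mathcal E(n,M).$$

*If also $M\le ne^{\sqrt n}$, then the uniform law on $\{-1,1\}^n$ satisfies $\mathcal R(P,M,M^3)\ge c\frac nM\ln\ln\frac Mn$.*

**Theorem 2** *Let $P$ be any law with independent components and $E|x|^2\le n$. If $M\ge16n$, $A\ge2$ and $R\le\exp\{(\ln M)^A\}$, then*

$$\mathcal R(P,M,R)\le C_A\,\mathcal E(n,M),$$

*where $C_A$ depends only on $A,\sigma,t$.*

Hence $\sup_{P\in\mathcal P_n}\mathcal R(P,M,R)$ has order (1.1) whenever $n\ge3$, $M\ge\alpha_0n$ and $M^8\le R\le\exp\{(\ln M)^A\}$.

To compare with [1], take a probability measure $\rho$ on $\mathbf R^n$ and put

$$Z_M=\int\exp\Big\{-\frac\beta2\sum_{\mu\le M}\big(f_w(x^{(\mu)})-y^{(\mu)}\big)^2\Big\}\rho(dw),\qquad\mathcal G_M=-\ln\frac{Z_{M+1}}{Z_M}.$$

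**Corollary** *Let $n,M,P$ be as in the first part of Theorem 1, and let $0<\beta\le t^{-2}$. For every prior $\rho$, even one adapted to $P$ and $M$, there is a teacher with $|w^0|\le M^8$ and*

$$E\mathcal G_M\ge\frac{\beta t^2}2+c\beta\,\mathcal E(n,M).$$

Theorem 2 rests on the following estimate.

**Theorem 3** *There are an absolute constant $p$ and $\varepsilon_0=\varepsilon_0(\sigma)>0$ with the following property. Let $P$ be as in Theorem 2, $R\ge1$ and $0<\varepsilon\le\varepsilon_0$. Put*

$$\lambda=\ln(1/\varepsilon),\qquad\ell=\ln(nR/\varepsilon).$$

*If $W\subset\{|w|\le R\}$ and $\sqrt\varepsilon/8\le\|f_w-f_{w'}\|\le\sqrt\varepsilon$ for all distinct $w,w'\in W$, then*

$$\ln|W|\le Cn\Big(\ln\lambda+\ln_+\frac{\ell^p}{n\varepsilon}\Big).\tag{2.3}$$

**Remark.** The law that produces the term $\ln_+(M/n^2)$ depends on $n$ and $M$, and its components are not identically distributed. The rule in Theorem 2 uses $P$ and is not claimed to be computationally efficient. We do not prove the upper bound for teachers of unrestricted norm.

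## 3 Proof of Main Results

### Proof of Theorem 1

We use two standard facts. First, suppose that $\mathcal N\ge16$ teachers have pairwise squared distances $\|f_w-f_{w'}\|^2$ in $[\varepsilon_1,\varepsilon_2]$, and that

$$M\varepsilon_2\le\tfrac12t^2\ln\mathcal N.\tag{3.1}$$

The relative entropies between their sample laws are at most $\frac14\ln\mathcal N$. By Fano's inequality, any test errs with average probability at least $1/2$. So the minimax error is at least $\varepsilon_1/8$.

Second, for $k\ge16$ a greedy choice gives at least $k^m/(2^mk^{m/2})\ge k^{m/4}$ words in $\{1,\dots,k\}^m$ which pairwise differ in at least $m/2$ places. We call such a set a code.

*First example.* Let $\alpha=M/n\in[\alpha_0,e^{\sqrt n}]$, and let $x=(x_0,x')$ be uniform on $\{-1,1\}^{1+m}$, where $m=n-1$. Put

$$\varepsilon=c_1\alpha^{-1}\ln\ln\alpha,\qquad\lambda=\ln(1/\varepsilon),\qquad k=\lfloor\lambda^{1/5}\rfloor.$$

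We take $c_1$ small and then $\alpha_0$ large. Thus $n$ and $\lambda$ are large, and $\frac12\ln\alpha\le\lambda\le2\sqrt n$.

Words have at most $(m+1)^k\le k^{m/8}$ possible letter counts. Hence there is a code of at least $k^{m/8}$ words $v$ that are permutations of one another. They have a common value $V=|v|^2\in[m,k^2m]$.

For $\tau\ge0$ take the teachers $w=M(\tau,v)$, and set $g_v=f_w-x_0$ and $S_v=-x_0(v,x')$. Since $(w,x)=Mx_0(\tau-S_v)$, condition (2.1) gives

$$|g_v|\le C/M\ \text{ if }S_v\le\tau-1,\qquad|g_v|\ge1\ \text{ if }S_v\ge\tau+1.\tag{3.2}$$

The quantity $\|g_v\|^2$ is independent of $v$ and continuous in $\tau$. It is at least $1/4$ at $\tau=0$ and at most $C/M^2$ at $\tau=km+1$. Choose $\tau$ between these values so that $\|g_v\|^2=\varepsilon$. Then $|w|\le M^3$ and $\mathrm{Prob}\{S_v\ge\tau+1\}\le\varepsilon$.

We need a standard estimate of Cramér type.

**Proposition 1** *Let $S=\sum v_ix_i$, where the $x_i$ are independent uniform signs, $|v_i|\le k$ and $V=\sum v_i^2$. If $a\ge1$ and $(a+3)^3k^2\le3V$, then*

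$$\mathrm{Prob}\{S\ge a\sqrt V\}\ge e^{-a^2/2-Ca}.$$

It applies for $1\le a\le\sqrt{2\lambda}$, because $\lambda^{3/2}k^2\le Cn^{0.95}$. Therefore $\tau-1\ge(\sqrt{2\lambda}-C)\sqrt V$. For distinct code words,

$$|v+v'|^2\le4V-m/2\le4V\big(1-1/(8k^2)\big).$$

Hoeffding's inequality for $S_v+S_{v'}$ now gives

$$\mathrm{Prob}\{S_v>\tau-1,\ S_{v'}>\tau-1\}\le\exp\Big\{-(\lambda-C\sqrt\lambda)\Big(1+\frac1{8k^2}\Big)\Big\}\le\frac\varepsilon{16},$$

since $\lambda/k^2\ge\lambda^{3/5}$. By (3.2), $|Eg_vg_{v'}|\le\varepsilon/4+C/M\le\varepsilon/2$. Thus

$$\varepsilon\le\|g_v-g_{v'}\|^2\le4\varepsilon.$$

Also $\ln\mathcal N\ge\frac m{48}\ln\ln\alpha$. For small $c_1$, condition (3.1) holds with a factor 2 to spare. This proves the second assertion of the theorem.

*Second example.* Let $M\ge\alpha_1n^2$ and $m=\lfloor(n-1)/2\rfloor\ge n/4$. Let $N$ be the least integer with $N^2\ln N\ge C_1M/n^2$. We take $C_1$ large and then $\alpha_1$ large, so that $N$ is large and

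$$N^2\ln N\le2C_1M/n^2,\qquad N^2\le M/n^2\le N^3.\tag{3.3}$$

Put $B=M^3$. Numbers $\Lambda_1,\dots,\Lambda_m\in[B^2,2B^2]$ will be fixed below.

The input consists of a uniform sign $x_0$ and $m$ pairs

$$x_{i,1}=\Lambda_ik_i,\qquad x_{i,2}=\Lambda_ik_i'+(B-k_i'^2)\operatorname{sign}k_i',$$

where $\operatorname{sign}0=0$. The variables $x_0,k_i,k_i'$ are independent. Each of $k_i,k_i'$ is zero with probability $1-1/n$, and is otherwise uniform on $\{\pm1,\dots,\pm N\}$. If $n$ is even, the remaining input is an independent uniform sign with weight zero.

For a word $j$ of a code in $\{1,\dots,N\}^m$, the teacher is $Mw$, where

$$w_0=B,\qquad w_{i,1}=s_i\Big(1-\frac{2j_i}{\Lambda_i}\Big),\qquad w_{i,2}=s_i=\frac B{B+j_i^2-1/2}.$$

Put $\Theta=\sum_i\Lambda_i(k_i+k_i')$. Since $|s_i-1|\le N^2/B$, for every $j$ we have

$$|(w,x)-\Theta|\le4nN^3B.$$

Call the input *balanced* if $k_i+k_i'=0$ for all $i$. If the $\Lambda_i$ are independent and uniform, a fixed unbalanced configuration satisfies $|\Theta|\le5nN^3B$ with probability at most $10nN^3/B\le10M^{-3/2}$. We can therefore fix the $\Lambda_i$ so that, outside an input event of probability $10M^{-3/2}$, all teachers are within $C/M$ of $\operatorname{sign}\Theta$ on unbalanced inputs.

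Balanced inputs with two or more nonzero pairs have probability at most $(m/(2n^2N))^2\le(nN)^{-2}$. If all pairs vanish, then $(w,x)=Bx_0$. If the only nonzero pair has $k_i=-k_i'=\varsigma l$, with $\varsigma=\pm1$ and $1\le l\le N$, then

$$(w,x)=B(x_0-\varsigma)+\varsigma s_i\big((l-j_i)^2-\tfrac12\big).\tag{3.4}$$

This has modulus at least $1/4$. Its sign differs from $x_0$ exactly when $\varsigma=x_0$ and $l=j_i$. For a given $i$, that event has probability

$$(2nN)^{-2}(1-1/n)^{2m-2}\in\big[e^{-1}(2nN)^{-2},\,(2nN)^{-2}\big].$$

Two code words differ in at least $m/2$ places, and $1/(nN^2)\ge1/M$. Consequently

$$\frac c{nN^2}\le\|f_{Mw}-f_{Mw'}\|^2\le\frac C{nN^2},$$

with $c,C$ independent of $C_1$. Since $\ln\mathcal N\ge\frac n{16}\ln N$, condition (3.1) holds with a factor 2 to spare when $C_1$ is large. By (3.3), the minimax error is at least

$$\frac c{nN^2}\ge c'\frac nM\ln\frac M{n^2}.$$

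*Normalization.* Divide each input by its standard deviation and multiply its weight by the same number. In the second example the teachers then have norm at most $3M\sqrt nB^2N\le M^8$, and $Ex_i^4\le4n$. So (2.2) holds in both examples.

Next replace $x$ by $\sqrt{1-M^{-20}}\,x+M^{-10}G$, with $G$ an independent standard Gaussian vector. This preserves (2.2) and gives a law in $\mathcal P_n$. Distances between teachers, which are at least $cM^{-1/2}$, change by at most $CM^{-2}$. Both lower bounds therefore persist.

If $\alpha\le e^{\sqrt n}$, take the better of the available examples; when $M<\alpha_1n^2$, the second term in the brackets of (1.1) is bounded. If $\alpha>e^{\sqrt n}$, then $M/n^2\ge\alpha/\ln^2\alpha\ge\sqrt\alpha$, and the second example alone suffices. This proves Theorem 1.

### Proof of the Corollary

Let $\langle\cdot\rangle$ be the Gibbs average given the first $M$ examples, and let $(x,y)$ be the next example. Write $p_w$ for the Gaussian density with mean $f_w(x)$ and variance $t^2$. Since $\beta t^2\le1$, Jensen's inequality gives

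$$E\mathcal G_M\ge-\beta t^2E\ln\big\langle e^{-(y-f_w(x))^2/2t^2}\big\rangle=\beta t^2\Big(\frac12+E\,\mathrm{KL}\big(p_{w^0}\,\|\,\langle p_w\rangle\big)\Big).$$

Let $\mathsf N$ be the standard normal distribution function, and put $\hat f=t\,\mathsf N^{-1}\langle\mathsf N(f_w/t)\rangle\in[-1,1]$. By Pinsker's inequality for the event $\{y>0\}$, the relative entropy is at least $c(\hat f(x)-f_{w^0}(x))^2$. Theorem 1 applied to $\hat f$ gives the claim.

### Proof of Theorem 3

We use Haussler's theorem [4] in the following form. Let $\Psi(x,s)\in[-1,1]$ be continuous and nondecreasing in $s$, and let $z(x)\in\mathbf R^n$. The functions $\Psi(x,(u,z(x)))$, $u\in\mathbf R^n$, have pseudo-dimension at most $n$. Hence a family of them that is $d$-separated in $L^2$ of any probability measure, $0<d\le1$, has size at most

$$(C/d)^{Cn}.\tag{3.5}$$

This proves (2.3) if $n<\ell^p$. From now on $n\ge\ell^p$, and $\ell\ge\lambda$ are sufficiently large. The exponents written below as $\ell^C$ are absolute and do not depend on $p$. We choose $p$ last, so that every occurring quantity $\ell^C/n$ is small.

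The plan is to find a large subset of $W$ whose functions essentially lie in one narrow band, and to apply (3.5) inside that band.

Round all weights towards zero to multiples of $\delta=\varepsilon^2/n$. This moves each $f_w$ by at most $C\varepsilon^2$. Distances now lie in $[\sqrt\varepsilon/9,2\sqrt\varepsilon]$, and each coordinate takes at most $e^{3\ell}$ values. Put $\kappa(s)=\min(1,s^2)$.

**Proposition 2** *There are a set $U\subset W$ with $|U|\ge e^{-Cn}|W|$, a scale $h\in[\varepsilon^2,e^{C\ell}]$, and numbers $r_i\in[0,2R]$ and $b_i$ with $r_i|b_i|\le e^{C\ell}$, for which the following holds. Put*

$$z_i=x_i-b_i,\qquad\bar z_i=r_iz_i/h,\qquad\psi_i=E\kappa(\bar z_i),$$

*and let $w,w'$ be uniform on $U$, independent of each other and of $x$. Then:*

*(a) always $|w_i-w_i'|\le r_i$ and $|(w-w',b)|\le\varepsilon^2$;*

*(b) $|E\bar z_i1_{\{|\bar z_i|\le1\}}|\le\psi_i$, $\ \sum_i\psi_i\le\ell^C$, and $\max_i\psi_i\le\ell^C/n$;*

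*(c) $\mathrm{Var}\sum_iG_i(w_i)\le\ell^3\sum_i\sup|G_i|^2$ for all real functions $G_i$;*

*(d) the number $J=\sum_iE\kappa((w_i-w_i')z_i/h)$ is at most $2\lambda^4$, and it is at least $\lambda^4/2$ unless $h=\varepsilon^2$.*

Fix $w^*\in U$, and put $u=w-w^*$, $s^*=(w^*,x)$ and $S^0=(u,z)$. By (a), $|u_i|\le r_i$ and

$$|f_w-\sigma(s^*+S^0)|\le C\varepsilon^2.\tag{3.6}$$

Let $\omega_i=(u_i,\zeta_i)$, where the auxiliary variables $\zeta_i$ are independent of one another and of $(w,x)$. Conditioning on $u$ shows that (c) holds for functions of the $\omega_i$ too, with $2\ell^3$ in place of $\ell^3$.

For a random variable $S$ and a real number $a$, define

$$D(S,a)=E\big(\sigma(s^*+S+a)-\sigma(s^*)\big)_+^2.$$

The next proposition lets us treat the weights as independent. Its error term, $1/n$ up to logarithms, is responsible for the threshold $M=n^2$.

**Proposition 3** *Let $X_i=X_i(\omega_i,z_i)$ satisfy $|X_i|\le r_i|z_i|$. Suppose that $X_i=v_i(\omega_i)z_i$, with $|v_i|\le r_i$, whenever $|\bar z_i|\le1$. Let $S=\sum X_i$, and let $\tilde S$ be the same sum with the $\omega_i$ replaced by independent variables having the same marginal laws. Then for every $a$,*

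$$D(S,a)\le D(\tilde S,a+2\lambda h)+\gamma,\qquad D(\tilde S,a)\le D(S,a+2\lambda h)+\gamma,$$

*where $\gamma=\ell^C/n+C\varepsilon^2$.*

We now introduce a quantization. Let $K=\lceil\lambda^5\rceil$, and call the intervals $[q/K,(q+1)/K]$, $q\in\mathbf Z$, *cells*. For a monotone function $\varphi$ put

$$\operatorname{osc}\varphi(g)=|\varphi(\lfloor g\rfloor+1)-\varphi(\lfloor g\rfloor)|.$$

If $\operatorname{osc}\varphi(g)\le h$, set $\varphi^\pm(g)=\varphi(g)$. Otherwise let $\varphi^+(g)$ and $\varphi^-(g)$ be the maximum and minimum of $\varphi$ on the cell with $q=\lfloor Kg\rfloor$.

**Proposition 4** *Let $g_i,\bar g_i$ be independent with density $\frac12e^{-|g|}$, and let $\varphi_i:\mathbf R\to\mathbf R$ be monotone. Put*

$$\Sigma=\sum\varphi_i(g_i),\qquad J_\varphi=\sum E\kappa\big((\varphi_i(g_i)-\varphi_i(\bar g_i))/h\big).$$

*Then, for every $\tau$:*

*(i) $\sum E\kappa(\operatorname{osc}\varphi_i(g_i)/h)\le CJ_\varphi$;*

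*(ii) if $J_\varphi\le4\lambda^4$, then $\mathrm{Prob}\{\sum\varphi_i^+(g_i)>\tau\}\le2\,\mathrm{Prob}\{\Sigma>\tau\}+\varepsilon^2$;*

*(iii) if $J_\varphi\ge\lambda^4/4$, then $\mathrm{Prob}\{\Sigma>\tau-14\lambda h\}\le2\,\mathrm{Prob}\{\Sigma>\tau\}+\varepsilon^2$.*

*The band.* Let each $\zeta_i$ consist of two independent uniform variables. Use the first, through the randomized quantile transform, to write $u_i=F_i(g_i)$. Here $g_i$ has density $\frac12e^{-|g|}$, and $F_i$ is nondecreasing and takes only possible values of $u_i$. The $g_i$ need not be independent.

Put $Q_i=\lfloor Kg_i\rfloor$. From $Q_i$ and the second uniform variable generate $g_i'$, a conditionally independent copy of $g_i$ given $Q_i$. Define

$$u_i'=F_i(g_i'),\qquad o_i=\operatorname{osc}F_i(g_i)=\operatorname{osc}F_i(g_i'),\qquad\varphi_i=z_iF_i.$$

Then $|u_i-u_i'|\le o_i\le r_i$. Set

$$S^\pm=\sum_i\varphi_i^\pm(g_i'),\qquad\Xi=\sum_i(u_i-u_i')z_i1_{\{o_i|z_i|\le h\}}.$$

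Comparing term by term gives

$$S^-+\Xi\le S^0\le S^++\Xi.\tag{3.7}$$

Define the envelope

$$\mathcal B=\sqrt\varepsilon+\big(\sigma(s^*+S^++10\lambda h)-\sigma(s^*)\big)_++\big(\sigma(s^*)-\sigma(s^*+S^--10\lambda h)\big)_+.$$

As a function of $x$, it is determined by $Q$ and $\zeta$. We claim that

$$E\|\mathcal B\|^2\le C(\varepsilon+\ell^C/n).\tag{3.8}$$

The quantity $J_\varphi$ is a sum of independent $[0,1]$-valued functions of the $z_i$, and its mean is $J$. By (d) and Chernoff's inequality, outside an input event of probability $\varepsilon^2$ the hypothesis of (ii) holds, and so does that of (iii) if $h\ne\varepsilon^2$.

For fixed $x$, the function $s\mapsto(\sigma(s^*+s)-\sigma(s^*))_+^2$ is nondecreasing and takes values in $[0,4]$. So the tail comparisons (ii) and (iii) can be integrated against it. Both $S^0$ and $S^+$ satisfy the assumptions of Proposition 3. With $\gamma'=\gamma+\lambda\varepsilon^2$, we obtain

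$$\begin{aligned}D(S^+,10\lambda h)&\le D(\tilde S^+,12\lambda h)+\gamma\\&\le2D(\tilde S^0,12\lambda h)+C\gamma'\\&\le4D(\tilde S^0,-2\lambda h)+C\gamma'\\&\le4D(S^0,0)+C\gamma'.\end{aligned}$$

If $h=\varepsilon^2$, the third line follows from the Lipschitz property of $\sigma$ instead of (iii). By (3.6) and the bound on the diameter of $W$, we have $D(S^0,0)\le C\varepsilon$. The term containing $S^-$ is treated by replacing $x,b,\sigma(s)$ with $-x,-b,-\sigma(-s)$. This proves (3.8).

*The remainder $\Xi$.* Given $\omega$, the terms of $\Xi$ are independent and bounded by $h$. Let $\mu(\omega)$ be the sum of their means and $v(\omega)$ the sum of their second moments.

Within a unit interval each cell has conditional probability at most $e/K$. The increments of $F_i$ over these cells add up to $o_i$. Hence (i) gives

$$Ev\le\frac{eh^2}K\sum_iE\kappa(o_iz_i/h)\le\frac{Ch^2J}K\le h^2.$$

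Splitting according to whether $|\bar z_i|\le1$ and using (b), we see that the $i$-th term of $\mu$ has modulus at most $2h\psi_i$. Its mean is zero, because $g_i$ and $g_i'$ are exchangeable. By (c) and (b),

$$E\mu^2\le8\ell^3h^2\sum_i\psi_i^2\le h^2/10.$$

*Counting.* By Markov's inequality, the four bounds

$$|\mu|\le h,\qquad v\le10h^2,\qquad\|\mathcal B\|^2\le C(\varepsilon+\ell^C/n),\qquad\sum_i|g_i|\le10n\tag{3.9}$$

hold together with probability at least $0.6$. Fix $\zeta$ so that they hold for at least half of $U$. The last bound gives $\sum|Q_i|\le11Kn$, which leaves at most $(CK)^n$ values of $Q$. Hence there is $U_1\subset U$ with

$$|U_1|\ge(CK)^{-n}|U|\tag{3.10}$$

whose elements satisfy (3.9) and share one envelope $\mathcal B$.

For each $w\in U_1$, Bernstein's inequality gives $P\{|\Xi|>10\lambda h\}\le\varepsilon^2$. Let $\bar f_w$ be the function $(\sigma(s^*+(u,z))-\sigma(s^*))/\mathcal B$, truncated to $[-1,1]$. By (3.6) and (3.7),

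$$\|\mathcal B\bar f_w-(f_w-f_{w^*})\|\le C\varepsilon.$$

So the $\bar f_w$ are $\sqrt\varepsilon/(10\|\mathcal B\|)$-separated in $L^2$ of the probability measure $\mathcal B^2dP/\|\mathcal B\|^2$. Bound (3.5) yields

$$\ln|U_1|\le Cn\Big(1+\ln_+\frac{\ell^p}{n\varepsilon}\Big).$$

Together with (3.10) and $|U|\ge e^{-Cn}|W|$, this proves Theorem 3.

### Proof of Theorem 2

We may assume $R\ge1$. Apply Theorem 3 at any scale $\varepsilon'\ge n/M$, or (3.5) if $\varepsilon'>\varepsilon_0$. Here $\ell\le2(\ln M)^A$. If $M\ge n^{3/2}$, then $\ln\ell\le C_A\ln\ln(M/n)$. Otherwise $M\ell^p/n^2\le C_A$. In both cases the entropy bound is at most $d=C_AM\mathcal E(n,M)$.

Thus every subset of $\{f_w:|w|\le R\}$ of diameter at most $s$, where $s^2\ge n/M$, splits into at most $e^d$ sets of diameter at most $s/4$.

Let $\varepsilon=C_2d/M$ with $C_2$ large. Take a maximal $\sqrt\varepsilon$-separated net, and let $\hat f$ minimize $\sum_\mu(f(x^{(\mu)})-y^{(\mu)})^2$ over it. By repeated splitting, at most $e^{(j+1)d}$ net points lie within $4^j\sqrt\varepsilon$ of $f_{w^0}$.

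Let $f_1$ be a net point within $\sqrt\varepsilon$ of $f_{w^0}$, and let $f$ be one at distance $s\ge2\sqrt\varepsilon$. The variable $Y=(y-f)^2-(y-f_1)^2$ satisfies

$$EY\ge3s^2/4,\qquad|Y|\le|f-f_1|(4+2t|\eta|).$$

For a small constant $\theta>0$ it follows that

$$Ee^{-\theta Y}\le1-\theta EY+\theta^2E\,Y^2e^{\theta|Y|}\le e^{-cs^2}.$$

Hence $\mathrm{Prob}\{\hat f=f\}\le e^{-cMs^2}$, and

$$E\|\hat f-f_{w^0}\|^2\le16\varepsilon+\sum_{j\ge1}16^{j+1}\varepsilon\,e^{(j+2)d-cM16^j\varepsilon}\le C\varepsilon.$$

This proves Theorem 2.

## 4 Auxiliary results

### Proof of Proposition 1

Tilt the law of the signs by $e^{\theta S}$, with $\theta=(a+3)/\sqrt V$. The new variance of $S$ is at most $V$. The new mean is $\sum v_i\tanh\theta v_i$, which lies in $[(a+2)\sqrt V,(a+3)\sqrt V]$ because $s-s^3/3\le\tanh s\le s$ for $s\ge0$. So the tilted probability of $a\sqrt V\le S\le(a+5)\sqrt V$ is at least $3/4$.

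Undoing the tilt and using $\ln\cosh s\ge s^2/2-s^4/12$, we get

$$\mathrm{Prob}\{S\ge a\sqrt V\}\ge\frac34\exp\Big\{\frac{(a+3)^2}2-\frac{a+3}4-(a+3)(a+5)\Big\}\ge e^{-a^2/2-Ca}.\qquad\square$$

### Proof of Proposition 2

Let $x'$ be an independent copy of $x$, and put $q_i(s)=E\kappa(s(x_i-x_i'))$ for $s\ge0$. This function is nondecreasing, and $q_i(2s)\le4q_i(s)$. Put $L=\ell^7$ and $h_1=6R\sqrt n$. Let $\mathcal H$ be the set of numbers $2^k\varepsilon^2\le2h_1$ with integer $k\ge0$. Then $|\mathcal H|\le C\ell$.

For nonempty $V\subset W$, let $r_i(V)$ be the diameter of its $i$-th projection. Let $H_i(V)$ be the entropy of the $i$-th coordinate of a uniform point of $V$. Define

$$\Gamma_h(V)=\min\Big(L,\sum_iq_i(r_i(V)/h)\Big),$$

$$\Phi(V)=\ln|V|-\frac1\ell\sum_iH_i(V)-\frac1\ell\sum_i\ln\Big(1+\frac{r_i(V)}\delta\Big)-\frac n{L\ell}\sum_{h\in\mathcal H}\Gamma_h(V).$$

Each subtracted term lies in $[0,Cn]$. So a maximizer $V$ of $\Phi$ has $|V|\ge e^{-Cn}|W|$. Fix it, put $r_i=r_i(V)$, and let $\nu$ be its uniform measure.

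For a function $Y$ on $V$, write $V_Y$ for the level set containing the random point $w$. The inequality $E\Phi(V_Y)\le\Phi(V)$ reads

$$\frac1\ell\sum_iI(w_i;Y)+\frac1\ell\sum_iE\ln\frac{\delta+r_i}{\delta+r_i(V_Y)}+\frac n{L\ell}\sum_{h\in\mathcal H}E\big(\Gamma_h(V)-\Gamma_h(V_Y)\big)\le H(Y),\tag{4.1}$$

where $I$ is mutual information. Every summand on the left is nonnegative. We draw three consequences.

First take $Y=1_B$, where $\nu(B)=\pi>0$. Then $H(Y)\le\pi\ln(e/\pi)$. Let $d_i(B)$ be the total variation distance between the laws of $w_i$ under $\nu$ and under $\nu(\cdot|B)$. Pinsker's inequality gives $I(w_i;Y)\ge2\pi d_i(B)^2$, so

$$\sum_id_i(B)^2\le\frac\ell2\ln\frac e{\nu(B)}.\tag{4.2}$$

Next suppose $r_i>0$, so that $r_i\ge\delta$. Let $Y$ indicate that $w_i$ lies outside a given interval of length $r_i/4$, and let $\pi$ be the probability of this event. Then (4.1) gives $(1-\pi)\ln1.6\le\ell\pi\ln(e/\pi)$, which forces $\pi\ge\ell^{-2}$. For independent $w,w'$ with law $\nu$ we conclude that

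$$\mathrm{Prob}\{|w_i-w_i'|\ge r_i/8\}\ge\ell^{-2}.\tag{4.3}$$

Finally take $Y=w_i$. Then $r_i(V_Y)=0$ and $H(Y)\le3\ell$. Hence, for $h\in\mathcal H$,

$$\sum_jq_j(r_j/h)\le L\quad\Longrightarrow\quad\max_iq_i(r_i/h)\le3L\ell^2/n.\tag{4.4}$$

*Choice of $b$ and $h$.* For $h>0$ and $r_i>0$, define $b_i$ by

$$E\tanh\big(r_i(x_i-b_i)/h\big)=0.$$

The solution is unique and continuous in $h$. Put $b_i=0$ if $r_i=0$. The first bound of (b) follows from $|\tanh s-s1_{\{|s|\le1\}}|\le\kappa(s)$.

We have $\kappa(s)\le2\tanh^2s$, and $2E\tanh^2\bar z_i=E(\tanh\bar z_i-\tanh\bar z_i')^2$ for an independent copy $\bar z_i'$. Together with $\kappa(s-s')\le2\kappa(s)+2\kappa(s')$, this gives

$$q_i(r_i/h)/4\le\psi_i\le4q_i(r_i/h).\tag{4.5}$$

Let $J_V(h)$ be the sum in (d), computed with $\nu$. It is continuous in $h$, and $J_V(h_1)\le32R^2n/h_1^2<1$. If $J_V(\varepsilon^2)\le\lambda^4$, take $h=\varepsilon^2$. Otherwise choose $h\in(\varepsilon^2,h_1)$ with $J_V(h)=\lambda^4$. By (4.3) and (4.5),

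$$\sum_iq_i(r_i/h)\le256\ell^2J_V(h)\le L.$$

Apply (4.4) at the point of $\mathcal H$ in $[h,2h)$. We obtain $\sum\psi_i\le4\ell^7$ and $\max\psi_i\le48\ell^9/n\le1/4$, which proves (b).

The events $\{|\bar z_i|\le1\}$ and $\{|x_i|\le2\sqrt n\}$ each have probability at least $3/4$, so they intersect. Hence $r_i|b_i|\le h+4R\sqrt n\le e^{C\ell}$.

*Choice of $U$.* On $V$ the values $(w,b)$ lie in an interval of length $e^{C\ell}$. Divide it into pieces of length $\varepsilon^2$, and let $U$ consist of the points in the most populated piece. Then $\nu(U)\ge e^{-C\ell}\ge e^{-Cn}$, and (a) holds.

Let $G=\sum G_i(w_i)$ and $\Delta^2=\sum\sup|G_i|^2$. By (4.2) and the Cauchy–Schwarz inequality,

$$|E_\nu(G|B)-E_\nu G|\le\Delta\sqrt{2\ell\ln(e/\nu(B))}.$$

Taking for $B$ the two tails of $G$, we find

$$\nu\{|G-E_\nu G|\ge s\}\le2e\cdot e^{-s^2/(2\ell\Delta^2)}.$$

Conditioning on $U$ multiplies this bound by at most $e^{C\ell}$. Integrating the minimum of the resulting bound and 1 gives $E_\nu((G-E_\nu G)^2|U)\le C\ell^2\Delta^2$. This proves (c).

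Passing from $V$ to $U$ changes the $i$-th term of $J_V(h)$ by at most $2\psi_id_i(U)$. By (4.2), the total change is at most $C\ell(\sum\psi_i^2)^{1/2}\le1$. This proves (d). $\square$

### Proof of Proposition 3

Let $G,G'$ be independent standard Gaussian variables, independent of everything else. Put

$$T=s^*+S+hG,\qquad T'=s^*+\varepsilon^2G',\qquad\hat D(S,a)=E\big(\sigma(T+a)-\sigma(T')\big)_+^2.$$

Since $\mathrm{Prob}\{|G|>\lambda\}\le\varepsilon^2$ and $\sigma$ is monotone and Lipschitz,

$$D(S,a-\lambda h)-C\varepsilon^2\le\hat D(S,a)\le D(S,a+\lambda h)+C\varepsilon^2.$$

The same holds for $\tilde S$. So it suffices to prove $|\hat D(S,a)-\hat D(\tilde S,a)|\le\ell^C/n$. We have

$$(\sigma(s)-\sigma(s'))_+^2=\iint1_{\{s'<\min(\tau,\tau'),\ \max(\tau,\tau')\le s\}}\,d\sigma(\tau)\,d\sigma(\tau').$$

It is therefore enough to compare the probabilities of $\{T\in B,\ T'\in B'\}$ for half-lines $B,B'$.

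For both $S$ and $\tilde S$ we have $E|T|+E|T'|\le e^{C\ell}$. At a cost of $1/n$, we may replace $B,B'$ by intervals of length at most $e^{C\ell}$. Fourier inversion expresses the probability as

$$\frac1{4\pi^2}\iint\hat1_B(\xi)\hat1_{B'}(\xi')\,e^{-h^2\xi^2/2-\varepsilon^4\xi'^2/2}\;E\prod_i\phi_i(\omega_i)\,d\xi\,d\xi',$$

where

$$\phi_i(\omega_i)=E_{x_i}\exp\{\mathrm i(\xi+\xi')w_i^*x_i+\mathrm i\xi X_i\}.$$

This factorization uses the independence of the inputs. For $\tilde S$, the factor $E\prod\phi_i$ is replaced by $\prod E\phi_i$.

Since $|\hat1_B(\xi)|\le\min(e^{C\ell},2/|\xi|)$, the weight in front of the product has absolute integral at most $C\ell^2$. The region $|\xi|>\ell/h$ contributes at most $C\ell^2e^{-\ell^2/4}\le C\ell^2/n$. It remains to show that

$$\Big|E\prod_i\phi_i-\prod_iE\phi_i\Big|\le\ell^C/n\qquad\text{for }|\xi|\le\ell/h.\tag{4.6}$$

By (b) and the form of $X_i$,

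$$|E_{x_i}(e^{\mathrm i\xi X_i}-1)|\le\ell^2\psi_i,\qquad E_{x_i}|e^{\mathrm i\xi X_i}-1|^2\le\ell^2\psi_i.$$

Let $\phi_i^0$ and $\chi_i=1-|\phi_i^0|^2$ be the mean and variance of $e^{\mathrm i(\xi+\xi')w_i^*x_i}$. Centering this variable and applying the Cauchy–Schwarz inequality gives

$$|\phi_i-\phi_i^0|\le e_i:=\ell^2\psi_i+\ell\sqrt{\chi_i\psi_i}.$$

In particular $|\phi_i|\le1-\chi_i/4+2\ell^2\psi_i$. If $\sum\chi_i\ge8\ell^2\sum\psi_i+4\ell$, both products in (4.6) have modulus at most $e^{-\ell}\le1/n$, and we are done. Otherwise (b) gives

$$\Delta:=\sum_ie_i^2\le\ell^C/n.$$

Put $m_i=E\phi_i$ and $d_i=\phi_i-m_i$, so that $|d_i|\le2e_i\le1/4$. Let $\Pi,\Pi_0$ be the products of the $\phi_i$ and of the $m_i$ over the indices with $|m_i|\ge1/2$. Let $\Pi',\Pi_0'$ be the products over the remaining $k$ indices.

For the first group, $\Pi=\Pi_0e^Y$, where

$$Y=\sum\ln(1+d_i/m_i)=\sum d_i/m_i+O(\Delta).$$

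Thus $|EY|\le C\Delta$. Property (c), applied to real and imaginary parts, gives $E|Y|^2\le C\ell^3\Delta$. For $0\le s\le1$ we have $|\Pi_0e^{sY}|=|\Pi_0|^{1-s}|\Pi|^s\le1$. Taylor's formula therefore yields

$$E|\Pi-\Pi_0|^2+|E\Pi-\Pi_0|\le C\ell^3\Delta.$$

In the second group, $|m_i+sd_i|\le3/4$ for $0\le s\le1$, and $\sum|d_i|\le2\sqrt{k\Delta}$. Apply Taylor's formula to $\prod(m_i+sd_i)$. Its linear term has mean zero, and $k(3/4)^k$ is bounded, so

$$|\Pi'-\Pi_0'|^2+|E\Pi'-\Pi_0'|\le C\Delta.$$

Finally,

$$E\Pi\Pi'-\Pi_0\Pi_0'=E(\Pi-\Pi_0)(\Pi'-\Pi_0')+\Pi_0E(\Pi'-\Pi_0')+\Pi_0'E(\Pi-\Pi_0),$$

which has modulus at most $C\ell^3\Delta$. This proves (4.6). $\square$

### Proof of Proposition 4

By reflecting $g_i$ we may assume that every $\varphi_i$ is nondecreasing. Write $\varpi(g)=\frac12e^{-|g|}$.

(i) We have

$$\varphi_i(g+2)-\varphi_i(g-2)\le(\varphi_i(g+2)-\varphi_i(0))_++(\varphi_i(0)-\varphi_i(g-2))_+.$$

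A shift by 2 changes $\varpi$ by a factor at most $e^2$, and $\bar g_i$ has each sign with probability $1/2$. Therefore

$$\sum_iE\kappa\big((\varphi_i(g_i+2)-\varphi_i(g_i-2))/h\big)\le CJ_\varphi.\tag{4.7}$$

This implies (i).

(ii) Let $A_i=\{g:\operatorname{osc}\varphi_i(g)>h\}$, and define

$$T_i(g)=g+K^{-1}\big(1-\operatorname{dist}(g,A_i)\big)_+.$$

This map is increasing and bi-Lipschitz, and $\varphi_i^+\le\varphi_i\circ T_i$. It is locally the identity outside

$$B_i=\{g:\varphi_i(g+2)-\varphi_i(g-2)>h\}.$$

Almost everywhere on $B_i$ we have $\varpi(T_i(g))T_i'(g)\ge e^{-3/K}\varpi(g)$. Put $N=\sum1_{B_i}(g_i)$. A change of variables gives

$$\mathrm{Prob}\Big\{\sum\varphi_i(T_i(g_i))>\tau,\ N\le K/5\Big\}\le e^{3/5}\,\mathrm{Prob}\{\Sigma>\tau\}.$$

By (4.7), $EN\le C\lambda^4$. Since $K\ge\lambda^5$, Chernoff's inequality gives $\mathrm{Prob}\{N>K/5\}\le\varepsilon^2$. As $e^{3/5}<2$, this proves (ii).

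(iii) Esseen's inequality [16] states that for independent real variables $X_i$, independent copies $\bar X_i$ and $d>0$,

$$\sup_a\mathrm{Prob}\Big\{a\le\sum X_i\le a+d\Big\}\le C\Big(\sum E\kappa\big((X_i-\bar X_i)/d\big)\Big)^{-1/2}.$$

Take $X_i=\varphi_i(g_i)$ and $d=2\Delta$, where $\Delta=14\lambda h$. The sum on the right is at least $J_\varphi/(28\lambda)^2\ge c\lambda^2$, and each term is at most 1. So the indices can be divided into $N\ge c\lambda^2$ groups whose sums $\Sigma_j$ satisfy

$$\mathrm{Prob}\{|\Sigma_j-\bar\Sigma_j|>\Delta\}\ge1/2.$$

Condition on the unordered pairs $\{\Sigma_j,\bar\Sigma_j\}$. Except with probability $e^{-N/8}$, the number $k$ of pairs with a gap larger than $\Delta$ is at least $N/4$. Condition also on the order in the other pairs. Then

$$\Sigma=\mathrm{const}+\sum_{j\le k}\theta_j\Delta_j,$$

where $\Delta_j>\Delta$ and the $\theta_j$ are independent and uniform on $\{0,1\}$.

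We now use the chain argument familiar from the Littlewood–Offord problem. Changing a uniformly chosen zero to one shows that, for $l<k$,

$$\mathrm{Prob}\Big\{\Sigma>\tau-\Delta\ \Big|\ \sum\theta_j=l\Big\}\le\mathrm{Prob}\Big\{\Sigma>\tau\ \Big|\ \sum\theta_j=l+1\Big\}.$$

For $l\le0.6k$ and $k\ge5$ we have $\binom kl\le2\binom k{l+1}$. The larger values of $l$ have total probability at most $e^{-k/50}$. Summing over $l$ and removing the conditioning gives

$$\mathrm{Prob}\{\Sigma>\tau-\Delta\}\le2\,\mathrm{Prob}\{\Sigma>\tau\}+2e^{-c\lambda^2}.$$

The last term is at most $\varepsilon^2$, which proves (iii). $\square$

## References

[1] M. Shcherbina, B. Tirozzi: Generalization and learning error for nonlinear perceptron. Mathematical and Computer Modelling **35**, 2002.

[2] S.-I. Amari: A universal theorem on learning curves. Neural Networks **6**, 161–166, 1993.

[3] S. Solla, E. Levin: Learning in linear neural networks: the validity of the annealed approximation. Phys. Rev. A **46**, 2124–2130, 1992.

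[4] D. Haussler: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A **69**, 217–232, 1995.

[5] P. Massart, É. Nédélec: Risk bounds for statistical learning. Ann. Statist. **34**, 2006.

[6] N. Zhivotovskiy, S. Hanneke: Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.

[7] N. Bshouty, Y. Li, P. Long: Using the doubling dimension to analyze the generalization of learning algorithms. J. Comput. System Sci. **75**, 2009.

[8] M.-F. Balcan, P. Long: Active and passive learning of linear separators under log-concave distributions. arXiv:1211.1082.

[9] N. Zhivotovskiy: Optimal learning via local entropies and sample compression. arXiv:1706.01124.

[10] H. Chardon, M. Lerasle, J. Mourtada: Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

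[11] L. Le Cam: Convergence of estimates under dimensionality restrictions. Ann. Statist. **1**, 38–53, 1973.

[12] A. Montanari: Estimating random variables from random sparse observations. European Trans. Telecommunications **19**, 2008.

[13] T. Austin: Multi-variate correlation and mixtures of product measures. Kybernetika **56**, 2020.

[14] R. Eldan: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields **176**, 2020.

[15] E. Giné, V. Koltchinskii: Concentration inequalities and asymptotic results for ratio type empirical processes. Ann. Probab. **34**, 2006.

[16] C.-G. Esseen: On the concentration function of a sum of independent random variables. Z. Wahrscheinlichkeitstheorie verw. Gebiete **9**, 290–308, 1968.
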